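\documentclass[11pt, reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{fact}{Fact}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cT}{\mathcal T}
\newcommand{\cD}{\mathcal D}
\newcommand{\cN}{\mathcal N}
\newcommand{\cU}{\mathcal U}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\arcosh}{arcosh}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Pf}{Pf}
\DeclareMathOperator{\Det}{Det}

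\begin{document}
\title[Sign changes of the top eigenvector]{Sign changes of the top eigenvector of a generalized Wigner matrix under a growing rank-one perturbation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An $N\times N$ generalized Wigner matrix is kept fixed while the strength of a rank-one perturbation increases from $0$ to $\infty$. We ask how often each coordinate of the top eigenvector changes sign on the way. We assume that the perturbation is delocalized, that the variance profile is bounded below and piecewise Lipschitz, and that the entries have densities dominated by a Gaussian function. We find an explicit concave function $\cD$ such that, with probability tending to one, $N^{\cD(x)+o(1)}$ coordinates change sign about $x\log N$ times, whenever $\cD(x)>0$. The function $\cD$ does not depend on the profile, the entry laws or the direction of the perturbation. Most coordinates change sign $(1+o(1))\log N/(6\pi)$ times, and the maximum over all coordinates is $(0.3955\ldots+o(1))\log N$. The proof combines a Gaussian approximation of sign patterns with small relative error and a dimension-free bound on all correlation functions of the sign changes of a random resolvent form.
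\end{abstract}

\keywords{generalized Wigner matrix, BBP transition, eigenvector, real zeros, large deviations}
\subjclass[2020]{60B20, 60F10, 60G55}
\maketitle

\tableofcontents

\section{Introduction}
A low-rank perturbation of a large random matrix becomes visible in the spectrum once its strength passes a critical value. This is the Baik--Ben Arous--P\'ech\'e (BBP) transition \citep{BBP}. Above the threshold an outlier leaves the bulk, and its eigenvector acquires a macroscopic overlap with the planted direction \citep{BGN}. Much is now known about this eigenvector at a given strength. \citet{CK} prove universality of its entrywise fluctuations for delocalized supercritical spikes, and apply this to algorithms that round the eigenvector. The critical regime is treated by \citet{BW} and \citet{BWZ}. For inhomogeneous noise, \citet{FM} study the distribution of the entries.

Our starting point is the work of \citet{BCH}. They consider a symmetric matrix $W$ with independent entries and a variance profile, perturbed by a matrix of finite rank. In rank one their model is
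\[
A(\theta)=W+\theta\,ee',
\]
where $e$ discretizes a function $h$ on $[0,1]$. When $\theta$ exceeds $\sqrt N$ by a sufficient power of $\log N$, they show that the top eigenvector $v(\theta)$ has a Gaussian fluctuation field and that $\|v(\theta)-e\|_\infty=o(N^{-1/2})$. In particular, $v(\theta)$ has the sign of $h$ wherever $h$ is not small. At $\theta=0$, on the other hand, the eigenvector carries no information about $h$.

In this paper we freeze $W$ and ask how the coordinates pass from one state to the other: \emph{how many times does $v_\ell(\theta)$ change sign as $\theta$ runs from $0$ to $\infty$?} In spectral clustering this is the number of times that vertex $\ell$ is relabelled as the signal is turned up. To our knowledge the question has not been considered before, even for Gaussian matrices. It involves about $\log N$ scales of $\theta$ at once. The extreme coordinates are decided by events of probability $1/N$, which convergence in distribution does not see.

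The answer is governed by the real zeros of the Gaussian power series, which also govern Kac polynomials \citep{DPSZ}. These zeros form a Pfaffian point process \citep{For,MS}. The generating function $\Lambda$ in \eqref{eq:Lambda} below was obtained for Kac polynomials, at a physical level of rigour, by \citet{PS}, and it is a form of the persistence exponent of \citet{DHP}. For the power series it follows from \citet{FTZ} when its argument is at most one. See also \citet{GP} for truncated orthogonal matrices. We need all positive arguments, and we give a short proof in Appendix~\ref{app:A}. The earlier question closest to ours is that of \citet{DB}, who relate the sign of a coordinate of $W^ne$, as $n$ grows, to persistence for the diffusion equation.

\subsection*{Main contributions}
The two results on eigenvectors concern a delocalized rank-one perturbation and a piecewise Lipschitz profile that is bounded below.
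\begin{itemize}
\item The spectrum of sign changes (Theorem~\ref{thm:main}). For entries with Gaussian-dominated densities, we determine the polynomial order of the number of coordinates with about $x\log N$ sign changes. This gives the typical and the maximal number, with universal constants.
\item Sign patterns (Theorem~\ref{thm:pattern}). For entries with bounded moments, possibly discrete, we record the signs of finitely many coordinates at about $\log N$ strengths approaching the threshold. The probability of every pattern, however rare, is computed up to a factor $1+o(1)$.
\item A dimension-free bound (Theorem~\ref{thm:zeros}). Let $M$ be any symmetric matrix and let $\xi$ have independent centred coordinates with Gaussian-dominated densities. On a logarithmic scale, the sign changes of $b+\xi'(z-M)^{-1}x$ above the spectrum have $k$-point intensity at most $C^k$. This controls the critical window, where the local law gives no asymptotics.
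\end{itemize}

\paragraph{\bf Outline:} Section~\ref{sec:setup} gives the assumptions and the results. Section~\ref{sec:edge} collects resolvent estimates near the edge. Theorems~\ref{thm:pattern}, \ref{thm:main} and \ref{thm:zeros} are proved in Sections~\ref{sec:pattern}, \ref{sec:count} and \ref{sec:zeros}, respectively. Section~\ref{sec:zeros} does not use the other sections. Appendix~\ref{app:A} treats the limiting process, and Appendix~\ref{app:B} proves two technical lemmas.

\section{The Setup and the Main Results}\label{sec:setup}

\paragraph{\bf Setup and Assumptions:}
Let $W$ be a real symmetric $N\times N$ matrix whose entries $W_{jk}$, $j\le k$, are independent and centred, with
\[
\E W_{jk}^2=f(j/N,k/N),\qquad \E|W_{jk}|^p\le C_p\quad\text{for all }p\ge1 .
\]
As in \citet{BCH}, the row sums of the variances need not be equal. A prime denotes transposition.

\begin{assumption}[{\bf Variance profile}]\label{A1}
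The function $f$ is symmetric and bounded below by a positive constant. There is a partition of $[0,1]$ into finitely many intervals of positive length such that $f$ is Lipschitz on the product of any two of them.
\end{assumption}

\begin{assumption}[{\bf Delocalized signal}]\label{A2}
The vector $e\in\R^N$ is deterministic, $\|e\|=1$, and $\|e\|_\infty\le CN^{-1/2}$.
\end{assumption}

\begin{assumption}[{\bf Densities}]\label{A3}
There is a constant $K$ such that every $W_{jk}$ has a density bounded by $K\exp(-u^2/K)$, $u\in\R$.
\end{assumption}

The last assumption is not needed in Theorem~\ref{thm:pattern}. Put $H=W/\sqrt N$ and $G(z)=(z-H)^{-1}$, and order eigenvalues as $\lambda_1\ge\lambda_2\ge\cdots$. Let
\[
\Theta=\{\theta>0:\lambda_1(A(\theta))>\lambda_1(W)\}.
\]
Under Assumption~\ref{A3}, almost surely no eigenvector of $W$ is orthogonal to $e$, and then $\Theta=(0,\infty)$. For $\theta\in\Theta$ the top eigenvalue of $A(\theta)$ is simple. Let $v(\theta)$ be its unit eigenvector with $e'v(\theta)>0$. With $z=\lambda_1(A(\theta))/\sqrt N$, the eigenvalue equation reads
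\begin{equation}\label{eq:secular}
e'G(z)e=\frac{\sqrt N}{\theta},\qquad v(\theta)=\frac{G(z)e}{\|G(z)e\|},
\end{equation}
and $\theta\mapsto z$ is an increasing bijection from $\Theta$ onto $(\lambda_1(H),\infty)$. We study
\[
Z_\ell=\text{the number of sign changes of }\theta\mapsto v_\ell(\theta)\text{ on }\Theta,\qquad 1\le\ell\le N.
\]
The BBP threshold $\theta_c$ is a deterministic number of order $\sqrt N$, defined in \eqref{eq:thetac}. It equals $\sqrt N$ when $f\equiv1$.

\medskip
\paragraph{\bf Notation:}
An event holds with high probability (w.h.p.) if its complement has probability $O(N^{-D})$ for every $D$. We write $X\prec Y$, or $X=O_\prec(Y)$, if $|X|\le N^\delta Y$ w.h.p.\ for every $\delta>0$. All such statements are uniform in the indices involved. Positive constants $c,C$ do not depend on $N$, and $a\asymp b$ means $cb\le a\le Cb$. The coordinate vectors are $\delta_1,\dots,\delta_N$. We write $\langle x\rangle=N^{-1}\sum_jx_j$, and products and quotients of vectors are taken entrywise.

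\subsection{Main Results}
For $s>0$ define
\begin{equation}\label{eq:Lambda}
\Lambda(s)=
\begin{cases}
\dfrac1{16}-\dfrac1{\pi^2}\arccos^2\dfrac s{\sqrt2}, & s\le\sqrt2,\\[2ex]
\dfrac1{16}+\dfrac1{\pi^2}\arcosh^2\dfrac s{\sqrt2}, & s\ge\sqrt2 .
\end{cases}
\end{equation}
This function is real analytic. For $x\ge0$ put
\[
\cD(x)=1+\inf_{s>0}\Big(\frac{\Lambda(s)}3-x\log s\Big).
\]
The function $\cD$ is concave and continuous, $\cD(0)=15/16$, and $\cD(x)\to-\infty$ as $x\to\infty$. Its maximum value $1$ is attained only at $1/(6\pi)=0.0530\ldots$. Its unique zero is
\[
x_*=\frac{2\phi\coth\phi}{3\pi^2}=0.3955\ldots,\qquad\text{where}\quad 2\phi\coth\phi\,\log(\sqrt2\cosh\phi)-\phi^2=\frac{49\pi^2}{16},\quad\phi>0 .
\]

\begin{theorem}[{\bf The spectrum of sign changes}]\label{thm:main}
Suppose that Assumptions~\ref{A1}--\ref{A3} hold.
\begin{itemize}
\item[(a)] Let $\cU\subset[0,\infty)$ be an interval with nonempty interior, and let $\cN(\cU)=\#\{\ell:Z_\ell/\log N\in\cU\}$. If $\sup_{\cU}\cD>0$, then
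\[
\frac{\log\cN(\cU)}{\log N}\xrightarrow{P}\sup_{\cU}\cD .
\]
If $\sup_\cU\cD<0$, then $\PP(\cN(\cU)=0)\to1$.
\item[(b)] The empirical distribution of $(Z_\ell/\log N)_{\ell\le N}$ converges in probability to the point mass at $1/(6\pi)$, while
\[
\frac{\max_\ell Z_\ell}{\log N}\xrightarrow{P}x_* .
\]
\item[(c)] Let $Z_\ell^{\rm out}$ count only the sign changes with $\theta/\theta_c-1\notin[N^{-1/3},1]$. Then $\max_\ell Z_\ell^{\rm out}/\log N\to0$ in probability.
\end{itemize}
\end{theorem}

By part (c), to leading order the sign changes occur after the outlier has appeared. The next theorem describes that range. Let $Y$ be the smooth centred stationary Gaussian process with
\[
\E\,Y(t)Y(u)=\sech\frac{t-u}2 .
\]
For $\eps\in(0,1/6)$ and $\tau>0$, consider the grid
\[
\cT=\tau\mathbb Z\cap\big[\eps\log N,\,(\tfrac13-\eps)\log N\big],\qquad \theta_t=\theta_c(1+e^{-t}).
\]
For $\sigma\in\{-1,1\}^{\cT}$ put $p(\sigma)=\PP(\sigma_tY(t)>0\text{ for all }t\in\cT)$.

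\begin{theorem}[{\bf Universality of sign patterns}]\label{thm:pattern}
Suppose that Assumptions~\ref{A1} and \ref{A2} hold, and fix $\eps\in(0,1/6)$, $\tau>0$ and $r\ge1$. Uniformly over distinct $\ell_1,\dots,\ell_r$ and over $\sigma^1,\dots,\sigma^r\in\{-1,1\}^\cT$,
\[
\PP\big(\theta_t\in\Theta\text{ and }\sigma^i_t\,v_{\ell_i}(\theta_t)>0\text{ for all }i\le r,\ t\in\cT\big)
=\big(1+O(N^{-\eps/6})\big)\prod_{i=1}^rp(\sigma^i).
\]
\end{theorem}

The last result controls the sign changes that the grid does not see. It makes no assumption on the matrix $M$ or the vector $x$.

\begin{theorem}[{\bf Dimension-free bound on sign changes}]\label{thm:zeros}
Let $M$ be a deterministic real symmetric $n\times n$ matrix, and let $\lambda\ge\lambda_1(M)$, $x\in\R^n$ and $b\in\R$. Let $\xi\in\R^n$ have independent centred coordinates with densities bounded by $K\exp(-u^2/K)$. Let $\mathcal Z$ be the set of $t\in\R$ at which
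\[
X(t)=b+\xi'(\lambda+e^t-M)^{-1}x
\]
changes sign. There is $C_0\ge1$, depending only on $K$, such that for all $k\ge1$ and all open $O\subset\R^k$,
\[
\E\,\#\{(t_1,\dots,t_k)\in O\cap\mathcal Z^k:\ t_1,\dots,t_k\text{ distinct}\}\le C_0^k\,|O|,
\]
where $|O|$ is the Lebesgue measure of $O$.
\end{theorem}

\begin{remark}
Theorem~\ref{thm:main}(a) shows that at most $N^{15/16+o(1)}$ coordinates never change sign. We prove a matching lower bound only when $\delta\log N$ sign changes are allowed, with $\delta>0$ arbitrary. Without Assumption~\ref{A3} the proof still gives $\max_\ell Z_\ell\ge(x_*-o(1))\log N$, but not the upper bound. Perturbations of higher rank are not covered.
\end{remark}

\section{Technical Estimates near the Edge}\label{sec:edge}
In this section and the next, only Assumptions~\ref{A1} and \ref{A2} are in force. Let $S_{jk}=N^{-1}f(j/N,k/N)$. The constants in the following two facts depend only on those in the assumptions, so the profile may vary with $N$.

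\begin{fact}[{\citealp[Chapters 2 and 6]{AEKqve}}]\label{fact:qve}
The equation $1/m(z)=z-Sm(z)$ has a unique solution of the form $m_j(z)=\int(z-x)^{-1}\nu_j(dx)$ with probability measures $\nu_j$. It satisfies $|m_j(z)|\le C$. The largest point $E_+$ of the union of the supports satisfies $E_+\asymp1$.
\end{fact}

\begin{fact}\label{fact:law}
Fix $\delta>0$.
\begin{itemize}
\item[(a)] W.h.p., $\|H\|\le C$ and $\lambda_1(H)\le E_++N^{-2/3+\delta}$. For deterministic unit vectors $x,y$ and deterministic $z\in[E_++N^{-2/3+\delta},E_++1]$,
\[
x'\big(G(z)-\diag m(z)\big)y\prec\big(|\langle\partial_zm(z)\rangle|/N\big)^{1/2}.
\]
\item[(b)] With probability tending to one, $|\lambda_1(H)-E_+|\le N^{-2/3+\delta}$, $\lambda_1(H)-\lambda_2(H)\ge N^{-2/3-\delta}$, and the unit top eigenvector of $H$ has sup norm at most $N^{-1/2+\delta}$.
\end{itemize}
\end{fact}

Part (a) is \citet[Theorem 2.5 and Corollary 2.8]{EKS}, with the imaginary part of $z$ tending to zero, together with the norm bound of \citet{AEK}. Part (b) follows from delocalization and edge universality \citep[Corollary 2.8 and Theorem 2.11]{AEKS}, because the two largest rescaled GOE eigenvalues converge to almost surely distinct limits \citep{RRV}.

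The next two lemmas are proved in Appendix~\ref{app:B}. The first is the usual square-root behaviour at the edge.

\begin{lemma}[{\bf Expansion at the edge}]\label{lem:sqrt}
There are deterministic $\Phi\asymp1$ and $a\asymp1$ such that, for $z=E_++\kappa$ with $0<\kappa\le1$,
\[
\sum_je_j^2m_j(z)=\Phi-a\sqrt\kappa+O(\kappa),\qquad m_j(z)\asymp1,\qquad|\partial_zm_j(z)|\le C\kappa^{-1/2}.
\]
\end{lemma}

The second lemma explains why the profile disappears from the results. Let $\Gamma_\ell=\diag(f(\ell/N,k/N))_{k\le N}$ be the covariance matrix of row $\ell$ of $W$. On vectors whose energy is close to the edge, $\Gamma_\ell$ acts as a scalar.

\begin{lemma}[{\bf Flatness at the edge}]\label{lem:flat}
There are deterministic $\gamma_\ell\asymp1$ with the following property. For every deterministic $\alpha\in[N^{-1/4},c]$, w.h.p., for all $\ell$ and all $y\in\R^N$,
\[
|y'(\Gamma_\ell-\gamma_\ell)y|\le\alpha^{-1}y'(E_+-H)y+C\alpha\|y\|^2 .
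\]
\end{lemma}

With $\Phi$ and $a$ from Lemma~\ref{lem:sqrt}, define
\begin{equation}\label{eq:thetac}
\theta_c=\frac{\sqrt N}\Phi,\qquad\kappa_t=\Big(\frac\Phi a\Big)^2e^{-2t},\qquad z_t=E_++\kappa_t,\qquad\omega_t=\Big(\frac a{2\sqrt{\kappa_t}}\Big)^{1/2}.
\end{equation}
For $t$ within distance one of $\cT$ we have $cN^{-2/3+2\eps}\le\kappa_t\le CN^{-2\eps}$, and so $z_t-\lambda_1(H)\ge\kappa_t/2$ w.h.p.

For $B\subset\{1,\dots,N\}$, let $H^B$ be the minor obtained by deleting the rows and columns in $B$. Let $G^B(z)$ be its resolvent, padded with zeros to size $N\times N$, and put $y^B(z)=G^B(z)e$.

\begin{lemma}[{\bf Resolvent vectors}]\label{lem:vectors}
Fix $\eps,\tau,r$ and let $|B|\le r$.
\begin{itemize}
\item[(a)] W.h.p., for all $t$ in $\cT$ or in $\cT\pm N^{-\eps/2}$,
\[
e'G^B(z_t)e=\Phi-a\sqrt{\kappa_t}\,\big(1+O(N^{-\eps})\big).
\]
\item[(b)] For $t\in\cT$, $\|y^B(z_t)\|_\infty\prec N^{-1/2}\omega_t$ and $\|y^B(z_t)-y^\emptyset(z_t)\|\prec N^{-1/6}\omega_t$.
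\item[(c)] W.h.p., for all $\ell$ and all $t,u\in\cT$,
\[
\frac{y^B(z_t)'\,\Gamma_\ell\,y^B(z_u)}{\gamma_\ell\,\omega_t\omega_u}=\sech\frac{t-u}2+O(N^{-\eps/2}).
\]
\end{itemize}
\end{lemma}

\begin{proof}
Put $\Psi=N^{-1/2}\kappa_t^{-1/4}\asymp N^{-1/2}\omega_t$. We claim that at $z=z_t$, for distinct $j,k\notin B$, each of
\[
G^B_{jj}-m_j,\qquad G^B_{jk},\qquad(G^Be)_j,\qquad e'G^Be-\sum_ie_i^2m_i
\]
is $O_\prec(\Psi)$. For $B=\emptyset$ this follows from Fact~\ref{fact:law}(a), Lemma~\ref{lem:sqrt} and Assumption~\ref{A2}. The general case follows by induction from
\begin{equation}\label{eq:minor}
G^{B\cup\{k\}}=G^B-\frac{G^B\delta_k\delta_k'G^B}{G^B_{kk}},
\end{equation}
as each step changes these quantities by $O_\prec(\Psi^2)$. Since $\Psi/\sqrt{\kappa_t}\le CN^{-3\eps/2}$, we obtain (a) and the first bound in (b). By interlacing, $\|G^B\delta_k\|^2\le G^B_{kk}/(z_t-\lambda_1(H))\le C/\kappa_t$ w.h.p. So \eqref{eq:minor} gives
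\[
\|y^{B\cup\{k\}}-y^B\|\prec\kappa_t^{-1/2}\Psi\le N^{-1/6}\omega_t ,
\]
which completes (b).

For (c), write $y_t=y^B(z_t)$. The resolvent identity gives
\[
y_t'y_u=\frac{e'G^B(z_t)e-e'G^B(z_u)e}{\kappa_u-\kappa_t}.
\]
By (a), for distinct $t,u\in\cT$, and also for $u=t\pm N^{-\eps/2}$, this yields
\begin{equation}\label{eq:gram}
y_t'y_u=\frac{a\,(1+O(N^{-\eps/2}))}{\sqrt{\kappa_t}+\sqrt{\kappa_u}}=\omega_t\omega_u\sech\frac{t-u}2\,\big(1+O(N^{-\eps/2})\big).
\end{equation}
By the spectral theorem $y_t'y_u$ is monotone in $u$, so \eqref{eq:gram} holds for $u=t$ as well.

It remains to insert $\Gamma_\ell$. Let $\bar z=\max_{t\in\cT}z_t$. The matrix $\bar z-H$ is positive definite and dominates $E_+-H$. Since $y_t$ vanishes on $B$,
\[
\omega_t^{-2}\,y_t'(\bar z-H)y_t=\omega_t^{-2}\big((\bar z-z_t)\|y_t\|^2+e'G^B(z_t)e\big)\le CN^{-\eps}.
\]
Hence the vectors $y=y_t/\omega_t\pm y_u/\omega_u$ satisfy $\|y\|\le C$ and $y'(E_+-H)y\le CN^{-\eps}$. Lemma~\ref{lem:flat} with $\alpha=N^{-\eps/2}$ gives $y'(\Gamma_\ell-\gamma_\ell)y=O(N^{-\eps/2})$. Polarization and \eqref{eq:gram} finish the proof.
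\end{proof}

\section{Sign patterns: Proof of Theorem \ref{thm:pattern}}\label{sec:pattern}
Let $\xi_\ell$ be the $\ell$-th column of $W$. The Schur complement formula gives
\begin{equation}\label{eq:schur}
\sqrt N\,(G(z)e)_\ell=G_{\ell\ell}(z)X_\ell(z),\qquad X_\ell(z):=\sqrt N e_\ell+\xi_\ell'\,y^{\{\ell\}}(z).
\end{equation}
For $z>\lambda_1(H)$ we have $G_{\ell\ell}(z)>0$. Thus $v_\ell(\theta)$ has the sign of $X_\ell(z)$ when $\theta$ and $z$ are related by \eqref{eq:secular}. Given the minor, $X_\ell(z)$ is a sum of independent terms. We approximate it using the following result.

\begin{fact}[{\citealp[Theorem 1.1]{Zai}}, with Strassen's theorem]\label{fact:zaitsev}
A sum of independent centred random vectors in $\R^d$, each of norm at most $\beta$, can be coupled, for any given $\eta>0$, with a centred Gaussian vector of the same covariance so that their distance exceeds $\eta$ with probability at most $Cd^{5/2}\exp(-\eta/(Cd^{5/2}\beta))$. The constant $C$ is absolute.
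\end{fact}

\begin{proof}[Proof of Theorem \ref{thm:pattern}]
We also prove the following variant, which is used in Section~\ref{sec:count}:
\begin{equation}\label{eq:zpattern}
\PP\big(\sigma_t^iX_{\ell_i}(z_t)>0\text{ for all }i\le r,\ t\in\cT\big)=\big(1+O(N^{-\eps/6})\big)\prod_{i=1}^rp(\sigma^i).
\end{equation}
Let $B=\{\ell_1,\dots,\ell_r\}$, $\eta=N^{-\eps/5}$ and $d=|\cT|=O(\log N)$. For $\ell\in B$ and $t\in\cT$ put
\[
L^\ell_t=\frac{\xi_\ell'\,y^B(z_t)}{\sqrt{\gamma_\ell}\,\omega_t}.
\]

\noindent\textbf{Step 1: Decoupling.} We show that w.h.p., for $\ell\in B$ and $t\in\cT$,
\begin{equation}\label{eq:decouple}
\sup_{|u-t|\le N^{-\eps/2}}\Big|\frac{X_\ell(z_u)}{\sqrt{\gamma_\ell}\,\omega_t}-L_t^\ell\Big|\le\eta .
\end{equation}
For deterministic $x$, the Marcinkiewicz--Zygmund inequality gives $\|\xi_\ell'x\|_{L^p}\le C(p)\|x\|$. We apply it conditionally on $H^{\{\ell\}}$. By Lemma~\ref{lem:vectors}(b),
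\[
\xi_\ell'\big(y^{\{\ell\}}(z_t)-y^B(z_t)\big)\prec N^{-1/6}\omega_t .
\]
Next, $\|\partial_uy^{\{\ell\}}(z_u)\|=2\kappa_u\|G^{\{\ell\}}(z_u)^2e\|\le C\omega_t$ for $|u-t|\le1$, w.h.p. By Minkowski's inequality the integral of $|\partial_uX_\ell(z_u)|$ over $|u-t|\le N^{-\eps/2}$ is therefore $O_\prec(N^{-\eps/2}\omega_t)$. Finally, $\sqrt N|e_\ell|\le C\le CN^{-\eps/2}\omega_t$. These three bounds give \eqref{eq:decouple}.

We have $\sqrt N/\theta_t=\Phi-a\sqrt{\kappa_t}(1+O(N^{-\eps}))$. By Lemma~\ref{lem:vectors}(a) with $B=\emptyset$, this number lies between the values of $e'G(z_u)e$ at $u=t\pm N^{-\eps/2}$, w.h.p. So $\theta_t\in\Theta$, and it corresponds under \eqref{eq:secular} to some $z_u$ with $|u-t|\le N^{-\eps/2}$. Up to $O(N^{-D})$, both probabilities that we have to estimate therefore lie between the two numbers
\begin{equation}\label{eq:sandwich}
\PP\big(\sigma_t^iL_t^{\ell_i}>\pm\eta\text{ for all }i\le r,\ t\in\cT\big).
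\end{equation}

\noindent\textbf{Step 2: Gaussian approximation.} Condition on a minor $H^B$ for which Lemma~\ref{lem:vectors}(c) holds and $\|y^B(z_t)\|_\infty\le N^{-0.49}\omega_t$ for all $t\in\cT$. This is an event of high probability. The vectors $L^\ell\in\R^d$, $\ell\in B$, are then independent. Their covariance matrices differ by $O(N^{-\eps/2})$ in each entry from $\Sigma=(\sech\frac{t-u}2)_{t,u\in\cT}$.

Truncate each $W_{\ell k}$ at $N^{1/10}$ and recentre it. By the moment bounds, this changes the covariance by $O(N^{-D})$, and w.h.p.\ it changes $L^\ell$ by $O(N^{-D})$. The summands of $L^\ell$ now have norm at most $N^{-1/3}$. By Fact~\ref{fact:zaitsev}, $L^\ell$ can be coupled to lie within $N^{-1/4}$ of $\Sigma_\ell^{1/2}g$ w.h.p., where $g$ is standard Gaussian and $\Sigma_\ell$ is the covariance after truncation. Moreover,
\[
\|\Sigma_\ell^{1/2}-\Sigma^{1/2}\|\le\|\Sigma_\ell-\Sigma\|^{1/2}\le C\sqrt d\,N^{-\eps/4}.
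\]
So $L^\ell$ can be coupled to lie within $\eta$ of $(Y(t))_{t\in\cT}$ w.h.p. Up to $O(N^{-D})$, the numbers \eqref{eq:sandwich} therefore lie between the two products
\[
\prod_{i=1}^r\PP\big(\sigma^i_tY(t)>\pm2\eta\text{ for all }t\in\cT\big).
\]

\noindent\textbf{Step 3: Relative errors.} The process $Y$ has a positive spectral density and summable covariances along $\tau\mathbb Z$. So the Toeplitz matrix $\Sigma$ has a positive continuous symbol, and $c\le\Sigma\le C$ with constants depending on $\tau$. Comparing the density of $\Sigma^{1/2}g$ with that of $\sqrt c\,g$ shows that $p(\sigma)\ge(c/4C)^{d/2}$ for every $\sigma$. This is at least a fixed power of $1/N$, so additive errors $O(N^{-D})$ are negligible relative to $\prod_ip(\sigma^i)$.

We have $\|\Sigma^{1/2}g\|\le\log N$ w.h.p. On the ball of radius $2\log N$, a translation by $\pm2\eta\sigma$ multiplies the density of $\Sigma^{1/2}g$ by $1+O(\eta\log^2N)$. Hence
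\[
\PP\big(\sigma_tY(t)>\pm2\eta\text{ for all }t\in\cT\big)=\big(1+O(\eta\log^2N)\big)p(\sigma),
\]
uniformly in $\sigma$. This proves the theorem and \eqref{eq:zpattern}.
\end{proof}

\section{Counting sign changes: Proof of Theorem \ref{thm:main}}\label{sec:count}
The zeros of $Y$ are almost surely simple, by Bulinskaya's lemma. Let $Z_Y(T)$ be their number in $[0,T]$. The following proposition is proved in Appendix~\ref{app:A}.

\begin{proposition}\label{prop:ldp}
For every $s>0$, $\lim_{T\to\infty}T^{-1}\log\E\,s^{Z_Y(T)}=\Lambda(s)$.
\end{proposition}

Write $Z_Y=Z_Y(\frac13\log N)$. The G\"artner--Ellis theorem and the continuity of $\cD$ give
\begin{equation}\label{eq:ldp}
\PP(Z_Y/\log N\in\cU)=N^{\sup_\cU\cD-1+o(1)}
\end{equation}
for every interval $\cU\subset[0,\infty)$ with nonempty interior.

\subsection{Preliminary lemmas}

\begin{lemma}\label{lem:cells}
In the setting of Theorem~\ref{thm:zeros}, let $I_0,I_1,\dots,I_J\subset\R$ be disjoint open sets with $|I_j|\le h$ for $j\ge1$. Put $n_j=\#(\mathcal Z\cap I_j)$ and
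\[
\mathcal R=n_0+\sum_{j=1}^Jn_j\one\{n_j\ge2\}.
\]
If $s\ge1$ and $C_0sh\le1$, then
\[
\E\,s^{\mathcal R}\le\exp\big(C_0s|I_0|+J(C_0sh)^2\big).
\]
When each $I_j$ is a finite union of bounded intervals, the same bound holds for the sign changes of $t\mapsto Y(-t/2)$, with an absolute constant $C_0$.
\end{lemma}

\begin{proof}
Theorem~\ref{thm:zeros} gives $\E\prod_j\binom{n_j}{k_j}\le\prod_j(C_0|I_j|)^{k_j}/k_j!$. We also have
\[
s^n\le\sum_{k\ge0}s^k\binom nk,\qquad s^{n\one\{n\ge2\}}\le1+\sum_{k\ge2}s^k\binom nk .
\]
Multiply these bounds, take expectations, and use $e^u-u\le e^{u^2}$ for $0\le u\le1$.

For the last statement, use the identity $\int_0^\infty\frac{\sqrt u\,du}{(\kappa_1+u)(\kappa_2+u)}=\frac{\pi}{\sqrt{\kappa_1}+\sqrt{\kappa_2}}$. It shows that $Y(-t/2)$ has the same law, as a process, as
\[
\sqrt{2/\pi}\;e^{t/4}\int_0^\infty\frac{u^{1/4}\,d\mathsf B(u)}{e^t+u},
\]
where $\mathsf B$ is a Brownian motion. Riemann sums of this integral have the form in Theorem~\ref{thm:zeros}, with $M$ diagonal, $\lambda=b=0$ and $\xi$ standard Gaussian. Now $\mathcal R$ is increasing in each $n_j$. So the bound holds for the Riemann sums when sign changes are counted along a finite set of points, and it passes to the limit in finite-dimensional distributions. Refining the finite set and using monotone convergence completes the proof.
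\end{proof}

From now on Assumption~\ref{A3} is in force. Let $Z_\ell^\cT$ and $Z_Y^\cT$ be the numbers of sign changes in the finite sequences $(X_\ell(z_t))_{t\in\cT}$ and $(Y(t))_{t\in\cT}$.

\begin{lemma}[{\bf Reduction to the grid}]\label{lem:grid}
For every $\delta>0$ there are $\eps\in(0,1/6)$ and $\tau>0$ such that
\begin{gather}
\PP\big(0\le Z_\ell-Z_\ell^\cT\le\delta\log N\text{ for all }\ell\big)\to1,\label{eq:gridW}\\
\PP\big(0\le Z_Y-Z_Y^\cT\le\delta\log N\big)\ge1-N^{-2}\quad\text{for large }N.\label{eq:gridY}
\end{gather}
\end{lemma}

\begin{proof}
Take $C_0$ large enough for both cases of Lemma~\ref{lem:cells}. Put $s=e^{6/\delta}$ and choose $\eps,\tau>0$ with $8C_0s\eps+3C_0^2s^2\tau\le1$. W.h.p.\ all $z_t$, $t\in\cT$, exceed $\lambda_1(H)$, and then $Z_\ell\ge Z_\ell^\cT$. By \eqref{eq:schur} and interlacing, $Z_\ell$ is at most the number of sign changes of $X_\ell$ on $(\lambda,\infty)$, where $\lambda=\lambda_1(H^{\{\ell\}})$.

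\smallskip
\noindent\textbf{Step 1: Good minors.} Put $g=N^{-2/3-\eps}$. Call $H^{\{\ell\}}$ good if
\[
\|H^{\{\ell\}}\|\le C,\qquad|\lambda-E_+|\le N^{-2/3+\eps},\qquad\lambda-\lambda_2(H^{\{\ell\}})\ge g .
\]
Let $w$ be the unit top eigenvector of $H$. The test vector $w-w_\ell\delta_\ell$ shows that
\[
0\le\lambda_1(H)-\lambda\le\frac{w_\ell^2\,(\lambda_1(H)-H_{\ell\ell})}{1-w_\ell^2}.
\]
Also $\lambda_2(H^{\{\ell\}})\le\lambda_2(H)$. By Fact~\ref{fact:law}, applied with exponent $\eps/4$, all $N$ minors are good with probability tending to one. So it suffices to show that, conditionally on a good $H^{\{\ell\}}$, the function $X_\ell$ has more than $Z_\ell^\cT+\delta\log N$ sign changes on $(\lambda,\infty)$ with probability $O(N^{-2})$.

\smallskip
\noindent\textbf{Step 2: The two ends.} Put $z_-=\lambda+N^{-\eps}g$ and $z_+=N^\eps$. The function $\widetilde X(z)=(z-\lambda)X_\ell(z)$ is analytic on the disc $|z-\lambda|\le g/2$. On this disc $\|(z-\lambda)G^{\{\ell\}}(z)\|\le1$, so $|\widetilde X|\le C+\|\xi_\ell\|\le N$ w.h.p. On the other hand, $\|(z_--\lambda)y^{\{\ell\}}(z_-)\|\ge N^{-1}$. By Fact~\ref{fact:RV} below with $k=1$,
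\[
\PP\big(|\widetilde X(z_-)|\le N^{-4}\,\big|\,H^{\{\ell\}}\big)\le CN^{-3}.
\]
Outside these exceptional events, apply Jensen's formula on the disc of radius $g/4$ about $z_-$. For large $N$, the number of zeros in $(\lambda,z_-]$ is at most $\log N^5/\log(N^\eps/4)\le6/\eps$.

The function $\zeta\mapsto X_\ell(1/\zeta)$ is analytic on $|\zeta|\le c$ and bounded there by $N$ w.h.p. Moreover $\|y^{\{\ell\}}(z_+)\|\ge N^{-1}$. The same argument at $\zeta=N^{-\eps}$ bounds the number of zeros in $[z_+,\infty)$ by $6/\eps$, outside an event of probability $O(N^{-3})$.

\smallskip
\noindent\textbf{Step 3: The remaining range.} The points $z_t$, $t\in\cT$, cut $(z_-,z_+)$ into two outer intervals and $J\le\log N/(3\tau)$ inner ones. Almost surely none of these points is a zero of $X_\ell$. Measure lengths in the variable $\log(z-\lambda)$. The outer intervals have lengths $4\eps\log N+O(1)$ and $3\eps\log N+O(1)$, and each inner one has length $2\tau+o(1)$. Apply Lemma~\ref{lem:cells} with $M=H^{\{\ell\}}$ and $h=3\tau$, taking for $I_0$ the union of the outer intervals. We get
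\[
\E\big[s^{\mathcal R}\,\big|\,H^{\{\ell\}}\big]\le N^{8C_0s\eps+3C_0^2s^2\tau}\le N .
\]
By Markov's inequality, $\mathcal R\le\frac\delta2\log N$ outside an event of probability at most $N^{-2}$. The number $Z_\ell^\cT$ counts the inner intervals with $n_j$ odd. So the total number of sign changes is at most $Z_\ell^\cT+\mathcal R+12/\eps$, and \eqref{eq:gridW} follows.

The same computation applies to $Y$ on $[0,\frac13\log N]$. In the variable of Lemma~\ref{lem:cells}, the outer intervals have total length $4\eps\log N+O(1)$ and the inner ones have length $2\tau$. This gives \eqref{eq:gridY}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
\begin{proof}
\textbf{Step 1: Upper bound in (a).} Let $\cU^\delta$ be the closed $\delta$-neighbourhood of $\cU$ in $[0,\infty)$, and take $\eps,\tau$ from Lemma~\ref{lem:grid}. With probability tending to one,
\[
\cN(\cU)\le\#\{\ell:Z_\ell^\cT/\log N\in\cU^\delta\}.
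\]
Sum \eqref{eq:zpattern}, with $r=1$, over the relevant patterns. By \eqref{eq:gridY} and \eqref{eq:ldp}, the right side has expectation at most
\[
2N\,\PP(Z_Y^\cT/\log N\in\cU^\delta)\le N^{\sup_{\cU^{2\delta}}\cD+o(1)}+2N^{-1}.
\]
As $\delta\to0$, $\sup_{\cU^{2\delta}}\cD\to\sup_\cU\cD$. Markov's inequality gives the upper bound, and also the statement for $\sup_\cU\cD<0$.

\smallskip
\noindent\textbf{Step 2: Lower bound in (a).} Let $x$ be an interior point of $\cU$ with $\cD(x)>0$. Choose $\delta$ with $(x-3\delta,x+3\delta)\subset\cU$, take $\eps,\tau$ from Lemma~\ref{lem:grid}, and put
\[
\cN_x=\#\{\ell:|Z_\ell^\cT/\log N-x|<2\delta\},\qquad q=\PP\big(|Z_Y^\cT/\log N-x|<2\delta\big).
\]
By \eqref{eq:gridY} and \eqref{eq:ldp}, $Nq\ge N^{\cD(x)-o(1)}\to\infty$. The errors in \eqref{eq:zpattern} are relative and uniform over patterns. The cases $r=1$ and $r=2$ therefore give
\[
\E\,\cN_x=(1+o(1))Nq,\qquad\E\,\cN_x(\cN_x-1)=(1+o(1))(Nq)^2 .
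\]
By Chebyshev's inequality, $\cN_x/(Nq)\to1$ in probability. By \eqref{eq:gridW}, $\cN(\cU)\ge\cN_x$ with probability tending to one. Since $\cD(x)$ can be taken arbitrarily close to $\sup_\cU\cD$, part (a) follows.

\smallskip
\noindent\textbf{Step 3: Parts (b) and (c).} For (b), apply (a) to closed intervals that do not contain $1/(6\pi)$, and to $[x,\infty)$ with $x$ on either side of $x_*$. For (c), Lemma~\ref{lem:vectors}(a) and \eqref{eq:secular} show that w.h.p.\ every $z_t$, $t\in\cT$, corresponds to a strength with $\theta/\theta_c-1\in[N^{-1/3},1]$. Then $Z_\ell^{\rm out}\le Z_\ell-Z_\ell^\cT$ for all $\ell$, and \eqref{eq:gridW} applies with $\delta$ arbitrary.
\end{proof}

\section{A dimension-free bound: Proof of Theorem \ref{thm:zeros}}\label{sec:zeros}
The Kac--Rice formula contains a product of $k$ derivatives divided by the volume spanned by $k$ vectors, and this volume can be arbitrarily small. We write the product as the determinant of a Loewner matrix of divided differences. The volume then cancels exactly, and what remains is bounded using the monotonicity of the resolvent.

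\begin{fact}[{\citealp[Theorem 1.1]{RV}}]\label{fact:RV}
Let $\xi\in\R^n$ have independent coordinates with densities bounded by $K$, and let the $n\times k$ matrix $U$ have orthonormal columns. Then $U'\xi$ has a density bounded by $(CK)^k$, where $C$ is absolute.
\end{fact}

\begin{lemma}\label{lem:tilt}
Let $\xi$ be as in Theorem~\ref{thm:zeros} and $U$ as in Fact~\ref{fact:RV}. Let $P$ be symmetric with $0\le P\le I$ and $\tr P\le k$. There are $c_1,C_1>0$, depending only on $K$, such that for every Borel set $\mathcal B\subset\R^k$,
\[
\E\big[\exp(c_1\xi'P\xi)\,\one\{U'\xi\in\mathcal B\}\big]\le C_1^k\,|\mathcal B|.
\]
\end{lemma}

\begin{proof}
Let $w\in\R^n$. As $\xi_j$ is centred and sub-Gaussian, $1\le\E\exp(w_j\xi_j)\le\exp(Cw_j^2)$. Tilt the law of $\xi$ by $\exp(w'\xi)$. The coordinates remain independent, and the density of the $j$-th is at most $K\exp(Kw_j^2/4)$. Let $V=\diag(\exp(Kw_j^2/4))\ge I$. Under the tilted law, Fact~\ref{fact:RV} applies to $V\xi$. So $U'\xi=(V^{-1}U)'V\xi$ has density at most
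\[
(CK)^k\det(U'V^{-2}U)^{-1/2}\le(CK)^k\det V,
\]
where we used Cauchy interlacing. Therefore
\[
\E\big[\exp(w'\xi)\one\{U'\xi\in\mathcal B\}\big]\le(CK)^k\exp(C_2\|w\|^2)\,|\mathcal B|
\]
with $C_2=C_2(K)$. Put $c_1=1/(8C_2)$ and $w=\sqrt{2c_1}\,P^{1/2}g$, and average over an independent standard Gaussian vector $g$. The left side becomes the expectation in the lemma. On the right side we obtain the factor $\det(I-P/2)^{-1/2}\le e^{\tr P/2}\le e^{k/2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:zeros}]
Put
\[
y_t=(\lambda+e^t-M)^{-1}x,\qquad R_t=e^t(\lambda+e^t-M)^{-1}.
\]
Then $\dot y_t=-R_ty_t$, $0\le R_t\le I$, and $R_t$ is increasing in $t$.

\smallskip
\noindent\textbf{Step 1: Counting.} Let $q$ be the number of eigenspaces of $M$ that are not orthogonal to $x$. As a function of $e^t$, $X$ is rational with a numerator of degree at most $q$. So $\#\mathcal Z\le q$, and we may assume $k\le q$. For distinct $t_1,\dots,t_k$ the vectors $y_{t_i}$ are then linearly independent, because Cauchy matrices have full rank. By monotone convergence we may also assume that $O$ has compact closure in the set of $k$-tuples with distinct coordinates.

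If $t$ is a sign change, the integral of $|\dot X|\one\{|X|<\eta\}$ over any fixed neighbourhood of $t$ is at least $2\eta$ for small $\eta$. By Fatou's lemma, the expectation in the theorem is at most
\begin{equation}\label{eq:KR}
\liminf_{\eta\to0}\,(2\eta)^{-k}\int_O\E\Big[\prod_{i=1}^k|\dot X(t_i)|\;\one\big\{\max_i|X(t_i)|<\eta\big\}\Big]\,dt_1\cdots dt_k .
\end{equation}

\noindent\textbf{Step 2: The Loewner matrix.} The integrand is symmetric, so let $t_1<\dots<t_k$. Define $\mathcal L_{ij}=\xi'R_{t_i}y_{t_j}$. By the resolvent identity,
\[
\mathcal L_{ii}=-\dot X(t_i),\qquad\mathcal L_{ij}=e^{t_i}\,\frac{X(t_i)-X(t_j)}{e^{t_j}-e^{t_i}}\quad(i\ne j).
\]
On the event in \eqref{eq:KR} the off-diagonal entries are $O(\eta)$. Hence, for $\eta\le1$,
\begin{equation}\label{eq:loewner}
\prod_i|\dot X(t_i)|\le|\det\mathcal L|+C_O\,\eta\,(1+\|\xi\|)^k,
\end{equation}
where $C_O$ may depend on $O$ and on all the data, but not on $\eta$.

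Write $(y_{t_1},\dots,y_{t_k})=UQ$, where $U$ has orthonormal columns and $Q$ is an invertible $k\times k$ matrix. The event in \eqref{eq:KR} has the form $\{U'\xi\in\mathcal B\}$, with
\[
|\mathcal B|=(2\eta)^k/|\det Q| .
\]
The density of $\xi$ is at most $K^n\exp(-\|\xi\|^2/K)$, and $|\det Q|$ is bounded below on $O$. So the last term of \eqref{eq:loewner} contributes $O(\eta)$ to \eqref{eq:KR} and vanishes in the limit.

\smallskip
\noindent\textbf{Step 3: The determinant.} The $i$-th row of $\mathcal LQ^{-1}$ is $\xi'R_{t_i}U$. Subtracting consecutive rows replaces $R_{t_i}$ by
\[
\chi_1=R_{t_1},\qquad\chi_i=R_{t_i}-R_{t_{i-1}}\quad(i\ge2).
\]
These matrices satisfy $0\le\chi_i\le I$, and so $\sum_i\chi_i^2\le\sum_i\chi_i\le I$. Thus $P=\sum_i\chi_iUU'\chi_i$ satisfies $0\le P\le I$ and $\tr P\le k$. By Hadamard's inequality and the inequality of arithmetic and geometric means,
\[
\frac{|\det\mathcal L|}{|\det Q|}\le\prod_i\|U'\chi_i\xi\|\le\Big(\frac{\xi'P\xi}k\Big)^{k/2}\le c_1^{-k/2}\exp(c_1\xi'P\xi).
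\]
Lemma~\ref{lem:tilt} now gives
\[
\E\big[|\det\mathcal L|\,\one\{U'\xi\in\mathcal B\}\big]\le|\det Q|\,c_1^{-k/2}C_1^k\,|\mathcal B|=(2\eta)^k\big(C_1/\sqrt{c_1}\big)^k .
\]
Inserting this into \eqref{eq:KR} completes the proof.
\end{proof}

\appendix
\section{Zeros of the limiting process: Proof of Proposition \ref{prop:ldp}}\label{app:A}
With $x=\tanh(t/2)$ and independent standard Gaussians $g_n$, the process $\sqrt{1-x^2}\sum_{n\ge0}g_nx^n$ has the law of $Y$. In the variable $t$, the theorem of \citet{MS} takes the following form; see also \citet[Section 3.1]{FTZ}.

\begin{fact}
Let $\rho(t)=\frac1{2\pi}\sech(t/2)$. The zeros of $Y$ have correlation functions $\Pf[\mathbb K(t_j-t_i)]_{i,j\le k}$, where
\[
\mathbb K(t)=\begin{pmatrix}\frac12\sgn t-\int_0^t\rho&\rho(t)\\-\rho(t)&\dot\rho(t)\end{pmatrix}.
\]
\end{fact}

The reduction to a scalar kernel in Step 1 below is that of \citet{TW96}, and it is also used by \citet{FTZ}.

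\begin{proof}[Proof of Proposition \ref{prop:ldp}]
\textbf{Step 1: A scalar determinant.} Let $T\ge2$. Let $R,R_+,R_-,\mathcal E$ be the operators on $L^2[0,T]$ with kernels
\[
\rho(x-y),\qquad\dot\rho(x-y),\qquad\int_0^{x-y}\rho,\qquad\tfrac12\sgn(x-y).
\]
The entire function $F_T(s)=\E\,s^{Z_Y(T)}$ is a Fredholm Pfaffian. Its square is the Fredholm determinant
\[
F_T(s)^2=\Det\mathcal M,\qquad\mathcal M=I+(s-1)\begin{pmatrix}R&R_+\\R_--\mathcal E&R\end{pmatrix}.
\]
Here, as in \citet{TW05}, $\Det(I+\mathcal A)=\det_2(I+\mathcal A)\exp(\tr\mathcal A_{11}+\tr\mathcal A_{22})$ for Hilbert--Schmidt $\mathcal A$ with trace-class diagonal blocks, and $\det_2$ is the Carleman determinant. On this class $\Det$ is multiplicative, and block triangular operators with identity diagonal have determinant one.

For smooth $\phi$ we have $\mathcal E\dot\phi=\phi-\frac12(\phi(0)+\phi(T))$. So $\mathcal ER_+-R$ and $\mathcal ER-R_-$ have rank at most one and norm $O(T)$. By transposition the same is true of $R_+\mathcal E-R$. Multiplying out,
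\[
\begin{pmatrix}I&0\\-\mathcal E&I\end{pmatrix}\mathcal M\begin{pmatrix}I&0\\s\mathcal E&I\end{pmatrix}=\mathcal V+\mathcal F,\qquad
\mathcal V=\begin{pmatrix}I+(s^2-1)R&(s-1)R_+\\0&I\end{pmatrix},
\]
where $\mathcal F$ has bounded rank and norm $O(T^2)$, locally uniformly in $s$. The Fourier transform of $\rho$ is $\sech(\pi k)$, so $0\le R\le I$. Also $\|R_+\|\le\|\dot\rho\|_{L^1}$. Hence $\mathcal V^{-1}$ is bounded uniformly in $T$ and locally uniformly on $\{\Re s>0\}$. On this half-plane,
\begin{equation}\label{eq:scalar}
F_T(s)^2=\det\big(I+(s^2-1)R\big)\,\Delta_T(s),\qquad\Delta_T=\det(I+\mathcal V^{-1}\mathcal F).
\end{equation}
The function $\Delta_T$ is analytic, and $|\Delta_T|\le CT^C$ on compact sets. Also $\Delta_T(1)=1$, because $F_T(1)=1$.

\smallskip
\noindent\textbf{Step 2: Asymptotics.} By the eigenvalue distribution theorem of \citet{KMS}, for $s>0$,
\[
\frac1T\log\det\big(I+(s^2-1)R\big)\to\frac1{2\pi}\int_\R\log\big(1+(s^2-1)\sech\pi k\big)\,dk=2\Lambda(s).
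\]
To evaluate the integral, differentiate in $\phi$ to check that $\int_0^\infty\log(1+\cos\phi\sech u)\,du=\pi^2/8-\phi^2/2$ for $0<\phi<\pi$. Then put $\cos\phi=s^2-1$ and continue analytically in $s$. By \eqref{eq:scalar}, $\limsup T^{-1}\log F_T(s)\le\Lambda(s)$.

For the lower bound, let $0<s_0<s$ and take a nondegenerate closed segment $\mathcal J\subset(s_0,s)\setminus\{1\}$. Choose a disc containing $\mathcal J$ and $1$ whose closure lies in $\{\Re s>0\}$. The two-constants theorem in this disc, slit along $\mathcal J$, gives
\[
1=|\Delta_T(1)|\le\Big(\max_{\mathcal J}|\Delta_T|\Big)^{\beta}(CT^C)^{1-\beta},
\]
with $\beta\in(0,1)$ independent of $T$. So there is $s_T\in\mathcal J$ with $|\Delta_T(s_T)|\ge e^{-o(T)}$. Both $F_T$ and the scalar determinant are increasing on $(0,\infty)$. Hence
\[
F_T(s)^2\ge F_T(s_T)^2\ge e^{-o(T)}\det\big(I+(s_0^2-1)R\big).
\]
Letting $T\to\infty$ and then $s_0\uparrow s$ completes the proof.
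\end{proof}

\section{Technical lemmas}\label{app:B}
On $(E_+,\infty)$ each $m_j$ is positive, decreasing and convex, and $1/z\le m_j(z)\le C$. So $\mu=\lim_{z\downarrow E_+}m(z)$ exists, and $\mu_j\asymp1$. Following \citet{AEKqve}, consider the matrix $F_{jk}=\mu_jS_{jk}\mu_k$, whose entries are of order $1/N$.

We have $\|F\|=1$. Indeed, for $z>E_+$, differentiating the equation for $m$ shows that the positive vector $w=-\partial_zm/m$ satisfies $w=m+mS(mw)$. So the matrix $(m_jS_{jk}m_k)$ has norm less than one, and $\|F\|\le1$. If $\|F\|<1$, the implicit function theorem would continue $m$ as a real analytic function through $E_+$. This is impossible, since $E_+$ lies in the support of some $\nu_j$.

Let $\varphi$ be the Perron vector of $F$ with $\langle\varphi^2\rangle=1$. Then $\varphi_j\asymp1$. The stochastic matrix $(\varphi_j^{-1}F_{jk}\varphi_k)$ has entries at least $c/N$. By Doeblin's contraction,
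\begin{equation}\label{eq:doeblin}
I-F\text{ is invertible on }\varphi^\perp,\qquad\|(I-F)^{-1}w\|_\infty\le C\|w\|_\infty\quad\text{for }w\perp\varphi .
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:sqrt}]
Write $m(E_++\kappa)=\mu(1-\psi)$, so that $0\le\psi\le1-c$. Subtracting the equations at $E_++\kappa$ and at $E_+$ gives
\begin{equation}\label{eq:psi}
(I-F)\psi+\frac{\psi^2}{1-\psi}=\kappa\mu,\qquad\text{and hence}\qquad\Big\langle\frac{\varphi\psi^2}{1-\psi}\Big\rangle=\kappa\langle\varphi\mu\rangle .
\end{equation}
The second identity gives $\langle\psi^2\rangle\le C\kappa$. The first then gives $\psi\le F\psi+\kappa\mu\le C\sqrt\kappa$, and so $(I-F)\psi=O(\kappa)$. By \eqref{eq:doeblin}, $\psi=\beta\varphi+O(\kappa)$ with $\beta=\langle\varphi\psi\rangle\ge0$. Inserting this into the second identity yields $\beta^2\langle\varphi^3\rangle=\kappa\langle\varphi\mu\rangle+O(\kappa^{3/2})$. The expansion follows, with
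\[
\Phi=\sum_je_j^2\mu_j,\qquad a=\Big(\frac{\langle\varphi\mu\rangle}{\langle\varphi^3\rangle}\Big)^{1/2}\sum_je_j^2\mu_j\varphi_j .
\]
By convexity, $|\partial_zm_j(E_++\kappa)|\le\mu_j\psi_j/\kappa\le C\kappa^{-1/2}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:flat}]
We first show that every positive vector $w$ satisfies
\begin{equation}\label{eq:lehner}
E_+\le\max_j\,(1/w+Sw)_j .
\end{equation}
This is one half of the variational formula of \citet{Leh}. To prove it, put $b=\mu\varphi$, so that $Sb=b/\mu^2$. Then
\[
\langle b\,(1/w+Sw)\rangle=\langle b\,(1/w+w/\mu^2)\rangle\ge2\langle b/\mu\rangle=\langle b\,(1/\mu+S\mu)\rangle=E_+\langle b\rangle .
\]

Fix $\ell$, put $q_k=f(\ell/N,k/N)$, and define $\gamma_\ell=\langle\varphi\mu q\rangle/\langle\varphi\mu\rangle\asymp1$. By \eqref{eq:doeblin} there is $\psi$ with $(I-F)\psi=\mu(q-\gamma_\ell)$ and $\|\psi\|_\infty\le C$. Let $N^{-1/4}\le|\alpha|\le c$, with either sign, and put $w=\mu(1+\alpha\psi)$. Then, entrywise,
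\[
\frac1w+Sw=E_+-\alpha\,\frac{(I-F)\psi}\mu+O(\alpha^2)\le\zeta:=E_+-\alpha(q-\gamma_\ell)+C\alpha^2 .
\]
We have $\zeta_j\asymp1$. The matrix $\widetilde H_{jk}=H_{jk}/\sqrt{\zeta_j\zeta_k}$ has variances $\widetilde S_{jk}=S_{jk}/(\zeta_j\zeta_k)$. Its profile satisfies Assumption~\ref{A1}, with constants uniform in $N$, $\ell$ and $\alpha$. The vector $\widetilde w=\zeta w$ satisfies
\[
1/\widetilde w+\widetilde S\widetilde w=(1/w+Sw)/\zeta\le1 .
\]
By \eqref{eq:lehner} for $\widetilde S$, the corresponding edge is at most $1$. Fact~\ref{fact:law}(a) gives $\lambda_1(\widetilde H)\le1+N^{-1/2}$ w.h.p., that is, $H\le(1+N^{-1/2})\diag\zeta$. Since $N^{-1/2}\le\alpha^2$, we obtain
\[
\alpha(\Gamma_\ell-\gamma_\ell)\le E_+-H+C\alpha^2
\]
as quadratic forms. Using both signs of $\alpha$ and a union bound over $\ell$ completes the proof.
\end{proof}

\end{document}
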